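\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\divg}{\mathrm{div}}

\title{Kantorovich Formulations of Matrix Optimal Mass Transport:\\
Thresholds, Rates, and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar optimal mass transport can be posed with a flux or with a plan that pairs source points with target points. For densities with values in the $k\times k$ positive semidefinite matrices, the Wasserstein-1 distance is defined through a flux. In this paper, we ask how many points a positive plan must handle jointly in order to recover this distance, and we give three answers. We first show that plans on $m$ points recover the distance up to a constant factor if and only if $m\ge 2^{k^2}$. Next, we show that they recover it up to a H\"older loss if and only if $m\ge k^2+1$, and we determine the loss in the exponent within a factor of $8$ for every intermediate $m$. Finally, we show that for the standard norms no finite $m$ recovers the distance exactly.
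\end{abstract}

\section{Introduction}
Optimal mass transport (OMT) with a distance cost has two classical descriptions. Kantorovich's problem divides the mass into particles and records where each one starts and ends. The flux problem records only the net flow through each point. The two have the same value \cite{Vil03}, and much of the theory comes from passing between them.

For matrix-valued densities, such as diffusion tensor images and multivariate power spectra, it is the flux problem that has been generalized. Chen, Georgiou, Ning, and Tannenbaum \cite{CGNT} introduced a matricial Wasserstein-1 distance in this way, and Ryu, Chen, Li, and Osher \cite{RCLO} gave it a rigorous formulation and an algorithm. They remark in \cite[Section~5]{RCLO} that their problems lack an analogue of Kantorovich's, and for this reason they prove duality directly.

A natural attempt to supply the analogue is to let a plan move several particles together. We cut the source and the target into positive semidefinite pieces, each supported on at most $m$ points, and we pay for the pieces separately. For scalar densities $m=2$ is enough. How large must $m$ be for matrices?

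Earlier work concerns two points. Ning, Georgiou, and Tannenbaum \cite{NGT} observed that a positive semidefinite coupling with given matrix marginals need not exist, and they replaced it by a two-point plan with values in a tensor product. Ciosmak \cite{Cio1,Cio2} related a flux problem for vector measures to two-point couplings with no positivity constraint. Craig, Garc\'ia Trillos, and Nikoli\'c \cite{CGN} proved that dynamic and static quadratic distances between vector-valued measures are bi-H\"older equivalent on bounded domains. We know of no work on the number of points needed.

Our first contribution is this number. Plans on $m$ points recover the matrix-OMT distance up to a constant factor exactly when $m\ge 2^{k^2}$. Sufficiency follows by duality from the finiteness principle for Lipschitz selections of Fefferman and Shvartsman \cite{FS}. That principle is known to be sharp for arbitrary convex sets \cite{Shv}, but this does not give necessity here, since the constraints that arise from transport have rank-one normals. Indeed, for vector-valued densities the principle gives $2^k$, while the true number is $2$. We prove necessity with a construction made of rank-one matrices.

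Our second contribution describes what happens with fewer points. Up to $k^2$ points, the cost of the best plan need not even tend to zero with the distance. From $k^2+1$ points on, it obeys a H\"older bound whose exponent improves through $1/2,2/3,3/4,\dots$ at explicit values of $m$. This part is self-contained.

Our third contribution confirms the remark of \cite{RCLO} in a strong form. For each of the three matrix norms used there, the worst-case error of $m$-point plans stays above an absolute constant, however large $m$ is.

Section~\ref{sec:omt} recalls the scalar and vector cases for comparison. Section~\ref{sec:momt} defines the matrix problems and states the results. Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:examples} gives the examples that prove the lower bounds.

\section{Optimal mass transport}\label{sec:omt}
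Throughout, $\Omega\subset\mR^d$ is compact and convex, and $0$ is an interior point. For probability measures $\lambda^0$ and $\lambda^1$ on $\Omega$, Kantorovich's problem can be written as
\begin{equation}\label{eq:scalar}
S(\lambda^0,\lambda^1)=
\left(
\begin{array}{ll}
\underset{\pi\ge0}{\text{minimize}}&\int_{\Omega\times\Omega}S(\delta_x,\delta_y)\;d\pi(x,y)\\
\text{subject to}&\int_{\Omega\times\Omega}(\delta_x,\delta_y)\;d\pi(x,y)=(\lambda^0,\lambda^1)
\end{array}
\right),
\end{equation}
where $S(\delta_x,\delta_y)=|x-y|$. So every transport problem is a mixture of two-point problems, and nothing is lost by solving these separately. This is the form we generalize.

The same holds for the vector-OMT of \cite{RCLO}, up to a constant factor. Its dual variable is a function $\phi:\Omega\to\mR^k$ with bounds on its spatial gradient and on its gradient along a connected graph with $k$ nodes. Up to constants, these bounds say that $(x,i)\mapsto\phi_i(x)$ is $1$-Lipschitz for the metric $|x-y|+1_{i\ne j}$ on $\Omega\times\{1,\dots,k\}$. By Kantorovich--Rubinstein duality \cite{Vil03}, the vector-OMT distance is comparable to \eqref{eq:scalar} on this product space.

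\section{Matrix optimal mass transport}\label{sec:momt}
Let $k\ge2$. Write $\cH$ for the $k\times k$ Hermitian matrices, with inner product $\langle X,Y\rangle=\tr(XY)$ and associated norm $|X|$, and set
\[
n=\dim_{\mR}\cH=k^2.
\]
Write $\cP$ for the set of positive semidefinite $\cH$-valued measures $\Lambda$ on $\Omega$ with $\tr\Lambda(\Omega)=1$. It is compact and metrizable in the weak-$*$ topology.

\subsection{Flux formulation}
Fix $L_1,\dots,L_\ell\in\cH$ and let $\nabla_\vL X=(L_sX-XL_s)_{s=1}^\ell$. As in \cite{RCLO}, we assume that $\ker\nabla_\vL=\mR I$. Given norms $\|\cdot\|_u$ and $\|\cdot\|_w$ and a parameter $\alpha>0$, the matrix-OMT distance is the least value of $\int\|\vU\|_u+\alpha\|\vW\|_w$ subject to $\divg_x\vU+\divg_\vL\vW=\Lambda^0-\Lambda^1$ and the zero-flux boundary condition. By \cite[Theorem~3]{RCLO}, it equals
\begin{equation}\label{eq:M}
M(\Lambda^0,\Lambda^1)=
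\left(
\begin{array}{ll}
\underset{\Phi\in W^{1,\infty}(\Omega,\cH)}{\text{maximize}}&\int_\Omega\langle\Phi,d(\Lambda^1-\Lambda^0)\rangle\\
\text{subject to}&\|\nabla_x\Phi\|_{u*}\le1,\quad\|\nabla_\vL\Phi\|_{w*}\le\alpha\quad\text{a.e.}
\end{array}
\right).
\end{equation}
We use only \eqref{eq:M}, and we take it as the definition of $M$ on $\cP^2$. The letters $c$ and $C$ denote positive constants. They may depend on $\Omega$, $k$, $\vL$, $\alpha$, and the norms, but never on the measures.

\subsection{Kantorovich formulations}
Let $m\ge2$. An \emph{$m$-point parcel} is a pair $z=(\mu^0,\mu^1)\in\cP^2$ such that $\mu^0+\mu^1$ is supported on at most $m$ points. Write $Z_m$ for the set of these parcels. For a Borel cost $\kappa:Z_m\to[0,\infty]$, define
\begin{equation}\label{eq:K}
K_\kappa(\Lambda^0,\Lambda^1)=
\left(
\begin{array}{ll}
\underset{\pi\ge0}{\text{minimize}}&\int_{Z_m}\kappa(z)\;d\pi(z)\\
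\text{subject to}&\int_{Z_m}z\;d\pi(z)=(\Lambda^0,\Lambda^1)
\end{array}
\right).
\end{equation}
A feasible $\pi$ is a probability measure, which we call an \emph{$m$-point plan}. For example, the tensor product plans of \cite{NGT} give $2$-point plans when we take their partial traces.

Write $M_m$ for \eqref{eq:K} with the cost $\kappa=M$. Since $M$ is a supremum of linear functionals, we have
\[
M\le\cdots\le M_3\le M_2 .
\]
No other cost approximates $M$ better. Indeed, suppose that $aM\le K_\kappa\le bM$ on $\cP^2$. The plan $\delta_z$ shows that $\kappa(z)\ge K_\kappa(z)\ge aM(z)$ for $z\in Z_m$. Hence $K_\kappa\ge aM_m$, and $M_m\le(b/a)M$. We therefore state our results for $M_m$. The appendix gives a closed-form cost that is comparable to $M$ on $Z_m$, so no flux problem has to be solved in order to set up \eqref{eq:K}.

A parcel is \emph{pure} if $\mu^0$ and $\mu^1$ together consist of at most $m$ terms $\tau P\delta_x$, where $\tau\ge0$ and $P$ is a rank-one orthogonal projection. Write $M_m^{\rm pure}\ge M_m$ for the value obtained when only pure parcels are allowed. With $k=1$ and $m=2$, this is exactly \eqref{eq:scalar}.

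\subsection{Theoretical properties}
The main result identifies the number of points needed for a constant factor.

\begin{theorem}\label{thm:main}
There is a constant $C$ with $M_m\le CM$ on $\cP^2$ if and only if $m\ge2^{k^2}$.
\end{theorem}

To describe smaller $m$, define
\[
m_j=\max\Big\{\prod_{i=1}^j(p_i+1)\;\Big|\;p_1,\dots,p_j\in\{0,1,2,\dots\},\ \sum_{i=1}^jp_i=n\Big\}
\]
for $j=1,\dots,n$. Then $n+1=m_1<m_2<\dots<m_n=2^n$, and $m_j\le(1+n/j)^j$. For $k=2$ these numbers are $5$, $9$, $12$, and $16$.

\begin{theorem}\label{thm:holder}
\begin{enumerate}
\item[(a)] If $m\le k^2$, there is a sequence in $\cP^2$ along which $M\to0$ and $M_m\ge c$.
\item[(b)] If $1\le j<n$ and $m\ge m_j$, then $M_m\le CM^{j/(j+1)}$ on $\cP^2$.
\item[(c)] Let $m_j\le m<m_{j+1}$, and let $\theta(m)$ be the supremum of the exponents $\theta$ for which a bound $M_m\le CM^\theta$ holds on $\cP^2$. Then
\[
\frac1{8(j+1)}\le1-\theta(m)\le\frac1{j+1}.
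\]
The second inequality is an equality whenever $j+1$ is the square of a divisor of $k$. In particular, $\theta(m)=1-1/n$ for $3\cdot2^{n-2}\le m<2^n$.
\end{enumerate}
\end{theorem}

These two theorems hold for all norms. The last one concerns the three spatial norms of \cite[Section~6.2]{RCLO}. For $\vU=(U_1,\dots,U_d)\in\cH^d$, these are the Frobenius norm $\|\vU\|_2$, the entrywise norm $\|\vU\|_1$, and the sum of nuclear norms $\|\vU\|_{1,\rm nuc}$.

\begin{theorem}\label{thm:gap}
Let $\|\cdot\|_u$ be one of these three norms. Then for every $m\ge2$,
\[
\sup_{\Lambda^0\ne\Lambda^1}\frac{M_m(\Lambda^0,\Lambda^1)}{M(\Lambda^0,\Lambda^1)}\ge\frac87 .
\]
\end{theorem}

The proofs give slightly more. All upper bounds hold for $M_m^{\rm pure}$, and all lower bounds persist for smooth positive definite densities. For real symmetric data, Theorem~\ref{thm:main} and Theorem~\ref{thm:holder}(a,b) hold with $n=k(k+1)/2$ in place of $k^2$. Thus $3\times3$ diffusion tensors need $7$ points for a H\"older bound and $64$ points for a constant factor.

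\section{Preliminaries}\label{sec:prelim}

\subsection{The flat norm}
Let $\cB$ be the set of $1$-Lipschitz functions $\Phi:\Omega\to\cH$ with $|\Phi|\le1$. For an $\cH$-valued measure $f$, define
\[
\|f\|_\flat=\max_{\Phi\in\cB}\int_\Omega\langle\Phi,df\rangle .
\]
Test-function metrics of this kind were studied in \cite{NG}. A function on a subset of $\Omega$ that is $\gamma$-Lipschitz and bounded by $\gamma$ extends to an element of $\gamma\cB$. To see this, apply Kirszbraun's theorem and then project onto the ball of radius $\gamma$.

\begin{lemma}\label{lem:flat}
On $\cP^2$ we have $c\|\Lambda^1-\Lambda^0\|_\flat\le M(\Lambda^0,\Lambda^1)\le C\|\Lambda^1-\Lambda^0\|_\flat$. The function $M$ is continuous, and $M_m$ and $M_m^{\rm pure}$ are lower semicontinuous.
\end{lemma}

\begin{proof}
Every element of $c\cB$ is feasible for \eqref{eq:M} when $c$ is small. Conversely, a feasible $\Phi$ is $C$-Lipschitz because $\Omega$ is convex. Since $\ker\nabla_\vL=\mR I$, there is $t\in\mR$ with $|\Phi(0)-tI|\le C$. So $\Phi-tI\in C\cB$, and subtracting $tI$ does not change the objective. This proves the two inequalities. By the Arzel\`a--Ascoli theorem, $\|\cdot\|_\flat$ metrizes $\cP$, so the metric $M$ is continuous.

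The parcels form a compact set, and so do the pure parcels. Any sequence of plans therefore has a weakly convergent subsequence. The constraint in \eqref{eq:K} and the integral of $M$ pass to the limit, which gives lower semicontinuity.
\end{proof}

Finitely supported measures are dense in $\cP$. By Lemma~\ref{lem:flat}, it is enough to prove the upper bounds for them. Smooth positive definite densities are also dense, so the same lemma transfers our lower bounds from finitely supported measures to such densities.

\subsection{Splittings}
Let $\Lambda^0,\Lambda^1\in\cP$ be finitely supported. By the spectral theorem, there are a finite set $\cA=\cA^0\sqcup\cA^1$, points $x_a\in\Omega$, and rank-one matrices $v_a\in\cH$ with
\[
\Lambda^0=-\sum_{a\in\cA^0}v_a\delta_{x_a},\qquad\Lambda^1=\sum_{a\in\cA^1}v_a\delta_{x_a}.
\]
Here $v_a\preceq0$ on $\cA^0$ and $v_a\succeq0$ on $\cA^1$. The points need not be distinct. Note that $|v_a|=|\tr v_a|$, so $\sum_a|v_a|=2$. For $h\in\mR^\cA$ and $Q\subset\cA$, write
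\[
f_h=\sum_{a\in\cA}h_av_a\delta_{x_a},\qquad q_h(Q)=\sum_{a\in Q}h_av_a .
\]
We drop the subscript when $h$ is the all-ones vector $\one$. In particular, $f=\Lambda^1-\Lambda^0$.

A vector is \emph{$m$-sparse} if it has at most $m$ nonzero entries. An \emph{$m$-splitting} of $h\in\mR_+^\cA$ is a finite family of $m$-sparse vectors $h^\omega\in\mR^\cA_+$ with sum $h$. Define
\[
\Gamma_m(h)=\inf\Big\{\sum_\omega\|f_{h^\omega}\|_\flat\;\Big|\;(h^\omega)\text{ is an $m$-splitting of }h\Big\}.
\]

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] We have $M_m^{\rm pure}(\Lambda^0,\Lambda^1)\le C\,\Gamma_m(\one)$.
\item[(b)] Suppose the points $x_a$ are distinct, and let $\pi$ be an $m$-point plan. Then $\pi$-almost every parcel satisfies $\mu^1-\mu^0=f_h$ for an $m$-sparse $h\in\mR^\cA_+$, and $\int h\,d\pi=\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an $m$-splitting $(h^\omega)$ of $\one$. The source and target masses of $h^\omega$ differ by
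\[
e_\omega=|\tr f_{h^\omega}(\Omega)|\le\sqrt k\,\|f_{h^\omega}\|_\flat .
\]
Scale down the heavier side until the two masses agree. This removes mass $e_\omega$, changes the flat norm by at most $e_\omega$, and leaves a nonnegative multiple of a pure parcel. Taken together, the removed parts have source mass and target mass both equal to $\frac12\sum_\omega e_\omega$. The product coupling divides them into parcels $(P\delta_x,P'\delta_y)$, each of flat norm at most $2$. We obtain a plan on pure parcels, and by Lemma~\ref{lem:flat} its cost is at most $C\sum_\omega\|f_{h^\omega}\|_\flat$.

(b) Let $P_a$ be the projection onto the range of $v_a$. The quantities
\[
\tr\mu^1\big(\Omega\setminus\{x_a\mid a\in\cA^1\}\big),\qquad\tr\big((I-P_a)\mu^1(\{x_a\})\big)\quad(a\in\cA^1)
\]
are nonnegative and have $\pi$-integral zero. So almost every $\mu^1$ has the form $\sum_{a\in\cA^1}h_av_a\delta_{x_a}$ with $h_a\ge0$, and likewise for $\mu^0$. As the points are distinct, $h$ is $m$-sparse, and the constraint in \eqref{eq:K} reads $\int h\,d\pi=\one$.
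\end{proof}

\section{Upper bound proofs}\label{sec:upper}
By Lemmas~\ref{lem:flat} and \ref{lem:split}(a), our task is to bound $\Gamma_m(\one)$ in terms of $\|f\|_\flat$, with constants that do not depend on $\cA$.

\subsection{Lipschitz selections}
We use the following case of the Fefferman--Shvartsman theorem.

\begin{theorem}[{\cite[Theorem~1.2]{FS}}]\label{thm:FS}
For each $n$ there is $\gamma\ge1$ with the following property. Let $(\cA,\rho)$ be a pseudometric space, and let $F(a)\subset\mR^n$ be nonempty, compact, and convex for each $a\in\cA$. Suppose that on every subset of $\cA$ with at most $2^n$ elements there is a $1$-Lipschitz map $a\mapsto X_a\in F(a)$. Then there is a $\gamma$-Lipschitz map $a\mapsto X_a\in F(a)$ on all of $\cA$.
\end{theorem}

The dual of the splitting problem supplies the hypothesis of this theorem.

\begin{lemma}\label{lem:dual}
For each $m$ there is $g\in\mR^\cA$ with $\sum_ag_a=\Gamma_m(\one)$ and the following property. For every $E\subset\cA$ with at most $m$ elements, some $\Phi_E\in\cB$ satisfies $\langle v_a,\Phi_E(x_a)\rangle\ge g_a$ for all $a\in E$.
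\end{lemma}

\begin{proof}
The function $\Gamma_m$ is finite, convex, and positively homogeneous on $\mR^\cA_+$. Let $g$ be a subgradient at the interior point $\one$. Then $g\cdot\one=\Gamma_m(\one)$, and $g\cdot h\le\Gamma_m(h)$ for all $h\ge0$. Since $\cB$ is compact and convex, the set
\[
\big\{y\in\mR^E\;\big|\;\text{some }\Phi\in\cB\text{ has }y_a\le\langle v_a,\Phi(x_a)\rangle\text{ for all }a\in E\big\}
\]
is closed and convex. If it does not contain $g|_E$, some $h\in\mR^E$ strictly separates $g|_E$ from it. The set is unbounded in every negative coordinate direction, so $h\ge0$ and $g\cdot h>\|f_h\|_\flat$. But $h$ is $m$-sparse, so $\|f_h\|_\flat\ge\Gamma_m(h)\ge g\cdot h$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dual} with $m=2^n$, and set
\[
\rho(a,b)=|x_a-x_b|,\qquad F(a)=\{X\in\cH\mid|X|\le1,\ \langle v_a,X\rangle\ge g_a\}.
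\]
The maps $a\mapsto\Phi_E(x_a)$ show that Theorem~\ref{thm:FS} applies. The resulting selection has $X_a=X_b$ when $x_a=x_b$, so there is $\Phi\in\gamma\cB$ with $\Phi(x_a)=X_a$. Hence
\[
\Gamma_m(\one)=\sum_ag_a\le\sum_a\langle v_a,\Phi(x_a)\rangle\le\gamma\|f\|_\flat .\qedhere
\]
\end{proof}

\subsection{Trees}
With fewer than $2^n$ points, we can still respect the cancellations in $f$ at a limited number of scales. Let $\cQ_0,\dots,\cQ_j$ be partitions of $\cA$, each refining the next, where $\cQ_0$ consists of the singletons. We call the elements of $\cQ_i$ the \emph{nodes of level $i$}. The \emph{children} of such a node are the nodes of level $i-1$ that it contains. Define the seminorms
\[
T_i(h)=\sum_{Q\in\cQ_i}|q_h(Q)|,\qquad i=0,\dots,j.
\]

\begin{lemma}\label{lem:tree}
There is an $m_j$-splitting $(h^\omega)$ of $\one$ such that $\sum_\omega T_i(h^\omega)\le C\,T_i(\one)$ for $i=0,\dots,j$. Here $C$ depends only on $n$ and $j$.
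\end{lemma}

The proof first reduces to a bounded number of points and then to $m_j$ points. Reductions from a bounded number to $2^n$ are known in selection and extension problems \cite{Shv,BM}. What we need here is the dependence on the depth $j$.

\begin{proof}
We can treat the nodes of level $j$ separately, so assume $\cQ_j=\{\cA\}$.

\emph{Step 1.} For a node $Q$ with children $R_1,\dots,R_r$, consider the polytope
\[
\Big\{y\in\mR_+^r\;\Big|\;\sum_ly_l=r,\ \sum_ly_l\,q(R_l)=q(Q)\Big\}.
\]
It contains $(1,\dots,1)$, and its vertices are $(n+1)$-sparse. Choose a random vertex $y$ with mean $(1,\dots,1)$ and assign the factor $y_l$ to $R_l$. Do this independently for all nodes $Q$ of positive level, and assign the factor $1$ to $\cA$.

Let $Y_Q$ be the product of the factors assigned to $Q$ and its ancestors, and let $h_a=Y_{\{a\}}$. Then $h$ is $(n+1)^j$-sparse and $\mathbb EY_Q=1$. Induction on the level gives $q_h(Q)=Y_Q\,q(Q)$. So $\mathbb Eh=\one$ and $\mathbb ET_i(h)=T_i(\one)$. The finitely many values of $h$, multiplied by their probabilities, form an $(n+1)^j$-splitting with no loss in any $T_i$.

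\emph{Step 2.} We claim that any $h\ge0$ with more than $m_j$ nonzero entries is a sum $h'+h''$ of nonnegative vectors with strictly smaller supports, where
\[
T_i(h'),\ T_i(h'')\le3(n+1)\,T_i(h),\qquad i=0,\dots,j.
\]
At most $(n+1)^j$ rounds of this, applied to the pieces from Step~1, prove the lemma.

To prove the claim, replace $v_a$ by $h_av_a$ and delete the indices with $h_a=0$. So we may assume $h=\one$. Let $Q_j=\cA$, and let $Q_{i-1}$ be a largest child of $Q_i$. If $Q_i$ has $p_i+1$ children, then $m_j<\#\cA\le\prod_i(p_i+1)$. By the definition of $m_j$, we have $r=\sum_ip_i\ge n+1$.

Start from $Q_0$ and add its siblings one at a time to reach $Q_1$. Then add the siblings of $Q_1$ one at a time, and so on. This gives a chain
\[
Q_0=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_r=\cA
\]
such that each $E_l\setminus Q_i$ is a (possibly empty) union of nodes of level $i$. The $n+1$ matrices $q(E_0),\dots,q(E_n)$ are linearly dependent. Choose $\beta_0,\dots,\beta_n$ with $\max_l|\beta_l|=1$ and $\sum_l\beta_lq(E_l)=0$, and set
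\[
u=\sum_{l=0}^n\beta_l1_{E_l}\in\mR^\cA .
\]
Then $|u_a|\le n+1$. The values of $u$ on $E_l\setminus E_{l-1}$ and on $E_{l+1}\setminus E_l$ differ by $\beta_l$, where $E_{-1}=\emptyset$. Hence $\max u-\min u\ge1$.

On a node $Q\ne Q_i$ of level $i$, the vector $u$ is constant, so $|q_u(Q)|\le(n+1)|q(Q)|$. On $Q_i$, the linear dependence gives
\[
|q_u(Q_i)|=\Big|\sum_l\beta_l\,q(E_l\cap Q_i)\Big|=\Big|\sum_l\beta_l\,q(E_l\setminus Q_i)\Big|\le(n+1)\,T_i(\one).
\]
Thus $T_i(u)\le2(n+1)T_i(\one)$, and the claim holds with
\[
h'=\frac{u-\min u}{\max u-\min u},\qquad h''=\frac{\max u-u}{\max u-\min u}.\qedhere
\]
\end{proof}

\subsection{Random grids}
We obtain the tree from randomly shifted grids, a standard device for the scalar earth mover's distance \cite{Cha,IT}.

\begin{proof}[Proof of Theorem~\ref{thm:holder}(b)]
Let $\varepsilon=\|f\|_\flat\le2$. Let $\eta$ be the reciprocal of a positive integer, and put $s_i=\eta^{j+1-i}$ for $i=1,\dots,j+1$. For $i=1,\dots,j$, tile $\mR^d$ by the grid of half-open cubes of side $s_i$. Shift all the grids by the same vector, chosen uniformly from $[0,1)^d$. The grids are nested, and grouping the indices $a$ by the cube that contains $x_a$ defines $\cQ_1,\dots,\cQ_j$.

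For each node $Q$, choose a point $x_Q\in\{x_a\mid a\in Q\}$, and write $Q^+$ for the parent of $Q$. Telescoping gives
\begin{equation}\label{eq:telescope}
\int\langle\Phi,df_h\rangle=\sum_{i=0}^{j-1}\sum_{Q\in\cQ_i}\langle\Phi(x_Q)-\Phi(x_{Q^+}),q_h(Q)\rangle+\sum_{Q\in\cQ_j}\langle\Phi(x_Q),q_h(Q)\rangle .
\end{equation}
So $\|f_h\|_\flat\le\sqrt d\,\sum_{i=0}^js_{i+1}T_i(h)$. By Lemma~\ref{lem:tree}, every shift satisfies
\begin{equation}\label{eq:treebound}
\Gamma_{m_j}(\one)\le C\sum_{i=0}^js_{i+1}T_i(\one).
\end{equation}

We have $T_0(\one)=2$. For $i\ge1$, put $s=s_i$ and $G=[0,s)^d$. Let $\xi(y)=f(y+G)/|f(y+G)|$, with $\xi(y)=0$ when the denominator vanishes. Then
\[
\mathbb ET_i(\one)=s^{-d}\int_{\mR^d}|f(y+G)|\,dy=\int\langle\Phi,df\rangle,\qquad\text{where}\quad\Phi(x)=s^{-d}\int_{x-G}\xi(y)\,dy .
\]
This $\Phi$ is bounded by $1$ and is $(2\sqrt d/s)$-Lipschitz, so $\mathbb ET_i(\one)\le2\sqrt d\,\varepsilon/s_i$. Averaging \eqref{eq:treebound} yields
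\[
\Gamma_{m_j}(\one)\le C(\eta^j+\varepsilon/\eta).
\]
Take $1/\eta=\lceil\varepsilon^{-1/(j+1)}\rceil$, or let $\eta\to0$ if $\varepsilon=0$. We get $\Gamma_{m_j}(\one)\le C\varepsilon^{j/(j+1)}$.
\end{proof}

\section{Examples}\label{sec:examples}
We prove the lower bounds with two families of examples. Each consists of rank-one matrices $v_a$ with $\sum_av_a=0$, placed at distinct points of the first coordinate axis. The positive terms form $\Lambda^1$ and the negative terms form $-\Lambda^0$, after division by their common mass.

\subsection{Nested differences}
In the first family, the matrices cancel to one more order at each of $J$ spatial scales. A parcel that omits even one point loses one of these cancellations.

\begin{lemma}\label{lem:example}
Let $k_1,k_2,J$ be positive integers with $k_1k_2\le k$ and $J\le k_2^2$. For all small $\eta>0$, there is a pair in $\cP^2$ with
\[
M\le C\eta^J\qquad\text{and}\qquad M_m\ge c\,\eta^{J-1}\quad\text{for every }m<(k_1^2+1)^J .
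\]
\end{lemma}

\begin{proof}
\emph{Two ingredients.} Put $p=k_1^2$. Choose a basis $P_1,\dots,P_p$ of the $k_1\times k_1$ Hermitian matrices that consists of rank-one projections. Each coordinate of $ww^*$ in this basis is a nonzero real polynomial in $w\in\mC^{k_1}$. So some $w$ gives $ww^*=\sum_l\sigma_lP_l$ with every $\sigma_l\ne0$. Set $B_0=ww^*$ and $B_l=-\sigma_lP_l$. These matrices have rank one, and
\begin{equation}\label{eq:circuit}
\sum_{l=0}^py_lB_l=0\quad\Longleftrightarrow\quad y_0=y_1=\dots=y_p .
\end{equation}

Next, let $\zeta_l=(1+\sqrt{-1})\,l$, and let $R(t)$ be the $k_2\times k_2$ matrix with entries $\exp((\zeta_l+\overline{\zeta_{l'}})t)$. For real $t$ it is positive semidefinite of rank one. The $k_2^2$ exponents $\zeta_l+\overline{\zeta_{l'}}$ are distinct. By the Vandermonde determinant, $R(0),R'(0),\dots,R^{(J-1)}(0)$ are linearly independent. Hence there are real linear functionals $\lambda_0,\dots,\lambda_{J-1}$ with
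\begin{equation}\label{eq:jets}
\lambda_i(R(t))=t^i+O(t^J)\qquad\text{as }t\to0.
\end{equation}

\emph{The data.} Identify $\mC^{k_1}\otimes\mC^{k_2}$ with a subspace of $\mC^k$. Let $\cA=\{0,\dots,p\}^J$, and for $a=(a_1,\dots,a_J)\in\cA$ set
\[
t_a=\#\{1\le l<J\mid a_l=a_{l+1}\},\qquad v_a=B_{a_1}\otimes R(\eta t_a),\qquad x_a=\sum_{i=1}^Ja_i\,\eta^{J+1-i}e_1 .
\]
A node of level $i$ is a set $Q\subset\cA$ obtained by fixing $a_{i+1},\dots,a_J$. For small $\eta$, its points have diameter at most $C\eta^{J+1-i}$ and lie at distance at least $\eta^{J-i}/2$ from all other points.

For a node $Q$ of level $i<J$, write $b_Q=a_{i+1}$ and $t_Q=\#\{i<l<J\mid a_l=a_{l+1}\}$. Let $D\psi(t)=\psi(t+1)-\psi(t)$. We claim that every scalar or matrix-valued function $\psi$ satisfies
\begin{equation}\label{eq:difference}
\sum_{a\in Q}B_{a_1}\otimes\psi(t_a)=B_{b_Q}\otimes D^i\psi(t_Q).
\end{equation}
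This is clear for $i=0$. For $1\le i<J$, the children $Q^0,\dots,Q^p$ of $Q$ have $b_{Q^l}=l$ and $t_{Q^l}=t_Q+1_{l=b_Q}$. By induction, the left-hand side equals
\[
\sum_{l=0}^pB_l\otimes D^{i-1}\psi(t_Q)+B_{b_Q}\otimes D^i\psi(t_Q),
\]
and the first sum vanishes by \eqref{eq:circuit}. This proves \eqref{eq:difference}.

All children of $\cA$ have $t_Q=0$, so \eqref{eq:difference} and \eqref{eq:circuit} give $q(\cA)=0$. The source and target therefore have the same mass. This mass has a positive limit as $\eta\to0$, so we may ignore the normalization.

\emph{The distance.} With $\psi(t)=R(\eta t)$, identity \eqref{eq:difference} gives $|q(Q)|\le C\eta^i$ at each level $i<J$. By \eqref{eq:telescope} with $j=J$, every Lipschitz function $\Phi$ on the points $x_a$ satisfies
\begin{equation}\label{eq:small}
\sum_a\langle v_a,\Phi(x_a)\rangle\le C\operatorname{Lip}(\Phi)\sum_{i=0}^{J-1}\eta^{J-i}\eta^i\le C\operatorname{Lip}(\Phi)\,\eta^J .
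\end{equation}
Hence $M\le C\eta^J$.

\emph{The parcels.} We claim that for all small $\eta$,
\begin{equation}\label{eq:rigid}
\|f_h\|_\flat\ge c\,\eta^{J-1}\sum_a|h_a|\qquad\text{whenever $h\in\mR^\cA$ has a zero entry.}
\end{equation}
Since $m<\#\cA$, this inequality and Lemmas~\ref{lem:flat} and \ref{lem:split}(b) give $M_m\ge c\,\eta^{J-1}$.

Suppose \eqref{eq:rigid} fails. Then along a sequence $\eta\to0$ there are vectors $h$, each with a zero entry, such that $\sum_a|h_a|=1$ and $\|f_h\|_\flat=o(\eta^{J-1})$. We may assume that $h\to h^*$. The limit $h^*$ is nonzero and has a zero entry.

Let $Q$ be a node of level $i\ge1$. Test $f_h$ against
\[
\Phi(x)=\Big(\tfrac12\eta^{J-i}-\min_{a\in Q}|x-x_a|\Big)_+X,\qquad|X|\le1 .
\]
This gives $|q_h(Q)|\le2\eta^{i-J}\|f_h\|_\flat=o(\eta^{i-1})$. Apply $\lambda_{i-1}$ to the second tensor factor of $q_h(Q)$ and divide by $\eta^{i-1}$. By \eqref{eq:jets}, the limit is
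\begin{equation}\label{eq:moments}
\sum_{a\in Q}h_a^*\,t_a^{\,i-1}B_{a_1}=0,
\end{equation}
with the convention $0^0=1$.

We now show by induction on $i$ that $h^*$ is constant on each node of level $i$. This is trivial for $i=0$. Suppose $h^*$ takes the values $y_0,\dots,y_p$ on the children $Q^0,\dots,Q^p$ of a node $Q$ of level $i$. Apply \eqref{eq:difference} to each child with $\psi(t)=t^{i-1}$, for which $D^{i-1}\psi=(i-1)!$. Then \eqref{eq:moments} becomes $(i-1)!\sum_ly_lB_l=0$, and the $y_l$ are equal by \eqref{eq:circuit}. Taking $i=J$, we find that $h^*$ is constant on $\cA$. This is impossible for a nonzero vector with a zero entry.
\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Take $k_1=1$, $k_2=k$, and $J=n$ in Lemma~\ref{lem:example}. For $m<2^n$ we get $M_m/M\ge c/\eta$, which is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(a,c)]
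For (a), take $k_1=k$ and $k_2=J=1$.

In (c), the bound $1-\theta(m)\le1/(j+1)$ is part (b). Lemma~\ref{lem:example} gives $1-\theta(m)\ge1/J$ whenever $(k_1^2+1)^J\ge m_{j+1}$. If $k=k_1k_2$ and $J=j+1=k_2^2$, then $(k_1^2+1)^J=(1+n/J)^J\ge m_{j+1}$. This proves the case of equality.

It remains to find a suitable $J\le8(j+1)$ in general. If $n\le8(j+1)$, take $k_1=1$, $k_2=k$, and $J=n$. Otherwise take $J=8(j+1)$, $k_2=\lceil\sqrt J\rceil\le k$, and $k_1=\lfloor k/k_2\rfloor\ge1$. Put $x=n/(j+1)$. Since $k_1\ge k/(2k_2)$ and $k_2\le2\sqrt J$, we have $k_1^2\ge n/(16J)=x/128$. Hence
\[
(k_1^2+1)^8\ge2^7(1+x/128)\ge1+x,
\]
and $(k_1^2+1)^J\ge(1+x)^{j+1}\ge m_{j+1}$.
\end{proof}

For real symmetric data, the flat norm can be computed with real symmetric test functions, since taking real parts is an orthogonal projection of $\cH$. So Section~\ref{sec:upper} applies with $n=k(k+1)/2$. In Lemma~\ref{lem:example}, use real projections, a real $w$, and $p=k_1(k_1+1)/2$. Take $\zeta_l=2^l$, so that the sums $\zeta_l+\zeta_{l'}$ with $l\le l'$ are distinct. The proof then works for $J\le k_2(k_2+1)/2$ and $m<(p+1)^J$, which gives both real thresholds.

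\subsection{A square wave}
In the second family, one long flux overlaps many short ones and saves cost on each overlap. A parcel can collect only $m$ of these savings.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $X\in\cH$, write $\|X\|=\|(X,0,\dots,0)\|_u$. This is the Frobenius, entrywise, or nuclear norm of $X$. In each case $\|\vU\|_u\ge\|U_1\|$, so the dual norms satisfy
\begin{equation}\label{eq:dualnorms}
\|(X,0,\dots,0)\|_{u*}=\|X\|_*\le\|(X,X_2,\dots,X_d)\|_{u*}.
\end{equation}
We work in the upper left $2\times2$ block. Let $A=\operatorname{diag}(1,0)$, let $O$ be the $2\times2$ all-ones matrix, and choose $B$ as follows.
\[
\begin{array}{|l|c|c|}
\hline
\text{Norm}&B&\|A+B\|+\|A-B\|\\
\hline
\text{Frobenius}&\operatorname{diag}(0,1)&2\sqrt2\\
\text{entrywise}&O/4&7/2\\
\text{nuclear}&O/2&2+\sqrt2\\
\hline
\end{array}
\]
In each case $\|A\|=\|B\|=1$, and $\|A+tB\|\ge1$ for all real $t$. For the nuclear norm, this last bound follows by pairing with $\operatorname{diag}(1,-1)$. Every entry in the last column is at most $7/2$.

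Let $N>m$, and let $\delta>0$ be small. At the points $i\delta e_1$, for $i=-1,0,\dots,2N+1$, place
\[
v_{-1}=A,\qquad v_{2N+1}=-A,\qquad v_0=v_{2N}=B,\qquad v_i=2(-1)^iB\quad(0<i<2N).
\]
The normalization of mass does not affect $M_m/M$, so we omit it. For $0\le i<2N$, the partial sum $v_{-1}+\dots+v_i$ equals $A+(-1)^iB$. Summation by parts in \eqref{eq:M} and the inequality in \eqref{eq:dualnorms} give
\[
M\le\delta\,(7N/2+2).
\]

Now take a plan $\pi$ and a parcel with $\mu^1-\mu^0=f_h$, as in Lemma~\ref{lem:split}(b). Its partial sums have the form $F_i=h_{-1}A+\beta_iB$ for $0\le i<2N$. Let $\Phi$ be a continuous function of the first coordinate that vanishes to the right of $2N\delta$ and is constant to the left of $0$. On $(i\delta,(i+1)\delta)$, give it the derivative $-X_i$, where $\|X_i\|_*\le1$ and $\langle X_i,F_i\rangle=\|F_i\|$. Then $\|\Phi\|_*\le2N\delta$. By \eqref{eq:dualnorms}, $\Phi$ is feasible for \eqref{eq:M} once $\delta$ is small, independently of $h$. Hence
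\[
M(\mu^0,\mu^1)\ge\delta\sum_{l=0}^{N-1}\big(\|F_{2l}\|+\|F_{2l+1}\|\big).
\]
The $l$-th term is at least $2h_{-1}$. It is also at least $\|F_{2l}-F_{2l+1}\|=2h_{2l+1}$. Use the first bound when $h_{2l+1}=0$, which happens for at least $N-m$ values of $l$, and use the second bound otherwise. We get
\[
M(\mu^0,\mu^1)\ge2\delta\Big((N-m)h_{-1}+\sum_{l=0}^{N-1}h_{2l+1}\Big).
\]
Since $\int h\,d\pi=\one$, it follows that $M_m\ge\delta(4N-2m)$. Letting $N\to\infty$ gives the ratio $8/7$.
\end{proof}

\subsection{Discussion}
The examples of Lemma~\ref{lem:example} fit on uniform grids. If $1/\eta$ is an integer, their points lie on a grid of mesh $\Delta x=\eta^J$. On such grids the worst ratio $M_m/M$ is at least $c/\Delta x$ for $m\le k^2$, and at least $c\,(\Delta x)^{-1/k^2}$ for $m<2^{k^2}$.

The same examples answer a question that does not mention transport. For real functions, a $1$-Lipschitz function between a given lower bound and upper bound exists as soon as one exists on every pair of points. For Hermitian matrices in the Loewner order, Theorem~\ref{thm:FS} shows that it is enough to check $2^{k^2}$ points, at the price of a constant factor. No smaller number works.

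\begin{theorem}\label{thm:sandwich}
For every $\gamma>0$, there are a finite set $\Sigma\subset\mR$ and functions $\Phi^-,\Phi^+:\Sigma\to\cH$ with the following property. The inequalities $\Phi^-\preceq\Phi\preceq\Phi^+$ have a $1$-Lipschitz solution on every subset of $\Sigma$ with fewer than $2^{k^2}$ points, but they have no $\gamma$-Lipschitz solution on $\Sigma$.
\end{theorem}

\begin{proof}
Take the points of Lemma~\ref{lem:example} with $k_1=1$, $k_2=k$, and $J=n$. Apply Lemma~\ref{lem:dual} with $m=2^n-1$. By \eqref{eq:rigid}, we have $\sum_ag_a\ge c\,\eta^{n-1}$. If $v_a=\tau P$ with $\tau>0$ and $P$ a projection, set
\[
\Phi^-(x_a)=\tau^{-1}(g_a-\eta^n)P-r(I-P),\qquad\Phi^+(x_a)=rI.
\]
If $v_a=-\tau P$, use the negative of this interval. By the Schur complement criterion, when $r$ is large the interval at $x_a$ contains the finitely many matrices $\Phi_E(x_a)$ with $a\in E$. This gives the solutions on subsets.

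On the other hand, every $X$ in the interval at $x_a$ has $\langle v_a,X\rangle\ge g_a-\eta^n$. By \eqref{eq:small}, a solution $\Phi$ on all of $\Sigma$ satisfies $c\,\eta^{n-1}-2^n\eta^n\le C\operatorname{Lip}(\Phi)\,\eta^n$. For small $\eta$ this forces $\operatorname{Lip}(\Phi)>\gamma$.
\end{proof}

\section{Conclusions}
We compared the flux formulation of matrix-OMT with plans that move finitely many points at a time. Such plans give a H\"older approximation from $k^2+1$ points on and a constant-factor approximation from $2^{k^2}$ points on, and both thresholds are sharp. For the standard norms they never give the exact value. This supports the choice of the flux formulation for computation.

Two quantitative questions remain open. Theorem~\ref{thm:holder} determines $\theta(m)$ exactly only on some of the intervals $[m_j,m_{j+1})$, and on the others we have $1-\theta(m)$ only within a factor of $8$. We also have not determined how the best constant in Theorem~\ref{thm:main} depends on $k$.

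\appendix
\section{A cost in closed form}
For a parcel $z\in Z_m$, write $\mu^1-\mu^0=\sum_{i=1}^rA_i\delta_{x_i}$ with distinct points, nonzero $A_i$, and $r\le m$. Define
\[
\hat\kappa(z)=|A_1+\dots+A_r|+\min\sum_{i=1}^{r-1}|x_{i+1}-x_i|\,|A_1+\dots+A_i|,
\]
where the minimum is over all orderings of the points. This is the cost of visiting the points one after another while carrying the running balance, plus the size of the final balance.

\begin{lemma}
On $Z_m$ we have $cM\le\hat\kappa\le Cm^2M$. Consequently, Theorems~\ref{thm:main} and \ref{thm:holder} hold with $K_{\hat\kappa}$ in place of $M_m$.
\end{lemma}

\begin{proof}
Let $F_i=A_1+\dots+A_i$. For any ordering and any $X_1,\dots,X_r\in\cH$,
\begin{equation}\label{eq:abel}
\sum_{i=1}^r\langle X_i,A_i\rangle=\langle X_r,F_r\rangle+\sum_{i=1}^{r-1}\langle X_i-X_{i+1},F_i\rangle .
\end{equation}
Taking $X_i=\Phi(x_i)$ with $\Phi\in\cB$ gives $\|\mu^1-\mu^0\|_\flat\le\hat\kappa(z)$.

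For the converse, we use a standard ordering of a finite metric space along a line; compare \cite{Mat}. For each $s>0$, join two points when their distance is at most $s$. Any two components of these graphs, over all $s$, are nested or disjoint. So we can order the points in such a way that every component is an interval. If $|x_i-x_l|=s$, then all points between $x_i$ and $x_l$ in this order lie in one component, which has diameter at most $ms$. The path from $x_i$ to $x_l$ therefore has length at most $m^2s$.

Now set $X_r=F_r/|F_r|$ and $X_i-X_{i+1}=|x_{i+1}-x_i|\,F_i/|F_i|$, with $0/0=0$. The map $x_i\mapsto X_i$ is $m^2$-Lipschitz and bounded by $1+m\operatorname{diam}\Omega$, so it extends to an element of $Cm^2\cB$. By \eqref{eq:abel}, $\hat\kappa(z)\le Cm^2\|\mu^1-\mu^0\|_\flat$. Lemma~\ref{lem:flat} completes the proof.
\end{proof}

\end{document}
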